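# Global theory of overparametrization in periodic quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quantum Neural Network (QNN) is called overparametrized once the rank of its quantum Fisher information matrix reaches its maximal value $R$. This condition is infinitesimal, while the benefits expected from it are global: a solution should exist, and it should be accessible from a random initialization. Here we prove that global overparametrization occurs at a depth nearly linear in $R$. For arbitrary generators of a compact dynamical Lie group and an arbitrary training set, $\widetilde O(R/\gamma)$ layers suffice, where $\gamma$ is the fourth-moment spectral gap of one layer. At this depth the QNN reaches every point of the orbit of its training set exactly, and its randomly initialized output is nearly uniform on the orbit in total variation. Moreover, with high probability, any prescribed optimization path on the orbit can be followed exactly in parameter space. The linear dependence on $R$ is optimal, and the dependence on $\gamma$ cannot be dropped. Often the second moment is enough. As an application, global rotations and one-axis twisting prepare every symmetric state of $n$ qubits in $O(n\log^2 n)$ steps, and implement every unitary on the symmetric subspace in $O(n^2\log n)$ steps. Both bounds are optimal up to the logarithms.

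## I. Introduction

Neural networks often become easier to train when they are given more parameters than their task seems to require. The same effect appears in Quantum Neural Networks (QNNs). In simulations of eigensolvers, unitary compilation and state preparation, the success probability jumps from near zero to near one over a narrow range of depths [1–4].

Larocca, Ju, García-Martín, Coles and Cerezo [1] proposed an algebraic explanation. They call a QNN overparametrized when the rank of its Quantum Fisher Information Matrix (QFIM) has saturated, and they bound this rank by the dimension of the Dynamical Lie Algebra (DLA). Their simulations suggest that, with a number of parameters comparable to the saturated rank, training behaves like unconstrained optimization over the orbit of the input states.

Rank saturation alone cannot imply this. Consider a qubit rotated about two axes separated by a small angle $\alpha$, starting from a state on the first axis. The rank saturates after two layers. However, each layer changes the angle between the state and that axis by at most $2\alpha$, so the orthogonal state is out of reach for fewer than $\pi/(2\alpha)$ layers (see also [5]). One therefore needs to know what must be added to the rank, and whether the required depth remains proportional to it.

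Existing results address this question under special assumptions. Trainability has been studied for parametrizations that are locally surjective everywhere [6], for circuits with frozen random layers [7], and in random-matrix models of the landscape [8]. Nearly optimal mixing times are known for Kac's walk, first in Wasserstein distance [9] and recently in total variation [10], and related results hold on Stiefel manifolds [11]. Spectral gaps are known for several random circuit architectures [12,13], and products of conjugated Hamiltonian evolutions have been shown to converge to the Haar measure [14]. We know of no earlier bound that is nearly linear in the rank and covers general generators and data.

In this work we prove such a bound. The additional input is the spectral gap of a low moment of a single layer, a quantity of the kind already used in the theory of barren plateaus [15]. Up to logarithms, the rank divided by this gap is a sufficient depth for exact reachability, for uniformity of the output, and for the lifting of optimization paths. We then show that the gap is constant for the collective-spin circuit of Bond et al. [4]. This proves, up to logarithms, the linear depth that they predicted from parameter counting and numerics.

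## II. Results

### A. Quantum Neural Networks

We consider the periodic ansatz of [1],

$$U(\theta)=U_L\cdots U_1,\qquad U_l=e^{\theta_{lK}X_K}\cdots e^{\theta_{l1}X_1},\qquad X_k=-iH_k, \tag{1}$$

with traceless Hermitian generators $H_k$ and $M=KL$ parameters. The $X_k$ generate the DLA $\mathfrak g$, of dimension $d_{\mathfrak g}$. We assume that the dynamical Lie group $G=e^{\mathfrak g}$ is compact, which is automatic when $\mathfrak g$ is semisimple.

The angles are initialized independently. If every gate is periodic in its angle, each angle is uniform over a period. Otherwise, all angles are centered Gaussians of variance $\sigma^2$. We denote the uniform case by $\sigma=\infty$.

**Definition 1 (Orbit).** For a training set $\{|\psi_\mu\rangle\}$, let $x$ be the tuple of projectors $|\psi_\mu\rangle\langle\psi_\mu|$, on which $G$ acts by conjugation. Its orbit is $\mathcal O=Gx$. We write $\nu$ for the invariant probability measure on $\mathcal O$, and $R=\dim\mathcal O\geq1$. For unitary compilation we also allow $\mathcal O=G$, with $x=\mathbb 1$ and $G$ acting by left multiplication.

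Every loss obtained by measuring the output states is a function of $U(\theta)x\in\mathcal O$. The sum of the QFIMs of the training states has the same rank as the differential of $\theta\mapsto U(\theta)x$, and its saturated rank is $R$. This can be far smaller than $d_{\mathfrak g}$. For one state and $\mathfrak g=\mathfrak{su}(d)$, we have $R=2d-2$ and $d_{\mathfrak g}=d^2-1$.

### B. Geometry of the orbit and moment gaps

**Definition 2 (Natural metric).** We give $\mathfrak g$ the invariant inner product for which

$$\int_G\sum_{k=1}^K\langle \mathrm{Ad}_gX_k,Z\rangle^2\,dg=\frac KR\,|Z|^2\qquad\text{for all }Z\in\mathfrak g. \tag{2}$$

Let $\mathfrak m_z$ be the orthogonal complement of the stabilizer algebra of $z\in\mathcal O$, and let $P_z$ project onto it. Identifying $T_z\mathcal O$ with $\mathfrak m_z$ gives an invariant metric on $\mathcal O$. We denote its diameter by $D$, and set $b=\max_{|Z|=1}\|\mathrm{ad}_Z\|$.

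In this metric, an average gate moves an average point of the orbit at unit root-mean-square speed. The product $bD$ will enter only through a logarithm, and $bD\leq2\pi\sqrt{d_{\mathfrak g}}$ when $\mathfrak g$ is simple.

**Definition 3 (Moment gaps).** Let $T_p=\mathbb E[\mathrm{Ad}_{U_1}^{\otimes p}]$ act on $\mathrm{Sym}^p(\mathfrak g)$. The gap $\gamma_p$ is one minus the norm of $T_p$ on the orthogonal complement of the $G$-invariant tensors.

These gaps satisfy $0<\gamma_4\leq\gamma_2$. They are properties of matrices of size polynomial in $d_{\mathfrak g}$, and they do not depend on the data, the loss or the depth.

**Definition 4 (Relaxation depth).** Let $\beta\geq1$ be the least number such that $\max_z|P_zX_k|^2\leq\beta\int|P_zX_k|^2\,d\nu(z)$ for every $k$. A relaxation depth $\tau$ is any one of the following:

$$\text{(a)}\ \ \tau=\frac{\log(3Kd_{\mathfrak g})}{\gamma_4},\qquad \text{(b)}\ \ \tau=\frac{\beta\log(3d_{\mathfrak g})}{\gamma_2},\qquad \text{(c)}\ \ \tau=\frac1{\gamma_2}\ \ \text{if }R=d_{\mathfrak g}.$$

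Choice (a) applies to all training sets at once. Choices (b) and (c) require only the second moment.

### C. Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants. Fix an error $\varepsilon\in(0,1/2]$ and a length $\ell\geq D$. Our main theorems hold, for a sufficiently large $C$, whenever

$$L\ \geq\ C\,R\,\tau\,\log\frac{2Kd_{\mathfrak g}\tau(1+b\ell)}{\varepsilon}\qquad\text{and}\qquad \sigma\geq\frac{40\,\ell}{\varepsilon}. \tag{3}$$

The second condition is vacuous for periodic gates.

**Theorem 1.** *Suppose that Eq. (3) holds. Then every $z\in\mathcal O$ equals $U(\theta)x$ for some $\theta$. Moreover, at random initialization, every Borel set $A\subseteq\mathcal O$ satisfies*

$$\mathbb P[\,U(\theta)x\in A\,]\geq(1-\varepsilon)\,\nu(A).$$

*In particular, the output is within $\varepsilon$ of $\nu$ in total variation.*

Thus, for every loss, the QNN already attains the best value available at any depth. Its random output is also nearly indistinguishable from that of an infinitely deep circuit, even for an observer who is given an exact classical description of the output states.

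Our second result concerns training. A *path rule* is a Borel map $(z,s)\mapsto\Gamma_z(s)$ from $\mathcal O\times[0,\ell]$ to $\mathcal O$ such that each $\Gamma_z$ is 1-Lipschitz and starts at $z$. Examples include geodesics to a fixed target and the Riemannian gradient flow of any smooth loss, followed by arc length for a distance of at most $\ell$.

**Theorem 2.** *Suppose that Eq. (3) holds, and fix a path rule $\Gamma$. With probability at least $1-\varepsilon$ over the initial point $\theta$, there is a $\sqrt2$-Lipschitz path $\theta(s)$ with $\theta(0)=\theta$ and*

$$U(\theta(s))\,x=\Gamma_{U(\theta)x}(s)\qquad\text{for all }s\in[0,\ell].$$

*Along the whole path, the differential of $\theta\mapsto U(\theta)x$ has $R$ singular values of size at least $1/\sqrt2$.*

Theorem 2 makes precise the sense in which overparametrization removes the obstacles created by the ansatz. If a descent method succeeds on the orbit, it can be carried out in parameter space from all but an $\varepsilon$ fraction of initial points. The length of the path enters the depth only logarithmically. Choosing geodesics shows that, for each target, a typical initial point lies within distance $\sqrt2D$ of an exact solution.

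Neither factor in Eq. (3) can be removed. Surjectivity requires $KL\geq R$. For $K=2$, periodic gates and $\mathcal O=G$, the conclusion of Theorem 1 also requires $L\geq1/(4\gamma_p)$ whenever $\gamma_p\leq1/2$ (see the Supplementary Information).

The same method shows that the second moment controls all higher moments.

**Theorem 3.** *For periodic gates, every nontrivial irreducible unitary representation $\pi$ of $G$ satisfies*

$$\|\mathbb E\,\pi(U_1)\|\leq1-\frac{\gamma_2}{256\,d_{\mathfrak g}}.$$

### D. Applications

In this section $\varepsilon$ is fixed and $\ell=D$.

#### 1. Global control of a collective spin

Let $J_y,J_z$ be the collective spin operators of $n\geq2$ qubits, restricted to the symmetric subspace. Take as generators $J_y$, $J_z$, and the traceless part of the twisting Hamiltonian $J_z^2$. Up to a cyclic shift of the gates, this is the circuit of [4]. That work gives counting and numerical evidence that about $2n/3$ layers prepare any symmetric state, and it reports $O(n^4)$ steps as the previous cost of unitary synthesis [16].

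**Corollary 1.** *This ansatz has $\mathfrak g=\mathfrak{su}(n+1)$ and $\gamma_2>1/24$ for all $n\geq2$. The conclusions of Theorems 1 and 2 hold with $O(n\log^2n)$ layers for one input state, and with $O(n^2\log n)$ layers for $\mathcal O=SU(n+1)$.*

The corresponding lower bounds are $2n/3$ and $(n^2+2n)/3$.

#### 2. Hardware efficient ansatz

The autoencoder simulations of [1] suggested that few input states might require far fewer than $d_{\mathfrak g}$ parameters. We prove this for a standard hardware efficient ansatz.

**Corollary 2.** *Take the generators $\sigma_i^x,\sigma_i^y,\sigma_i^z\sigma_{i+1}^z$ on a line of $n\geq2$ qubits. For any training set $\mathcal S$, the conclusions of Theorems 1 and 2 hold with $M=O(n^3R)$ parameters, where $R\leq\min\{2^{n+1}|\mathcal S|,4^n\}$.*

#### 3. Variational Quantum Eigensolver

**Corollary 3.** *Let $\mathfrak g=\mathfrak{su}(d)$, take one input state, and suppose that Eq. (3) holds. For every Hamiltonian, with probability at least $1-\varepsilon$, a parameter path of length at most $\sqrt2D$ leads from the initial point to an exact ground state without ever increasing the energy.*

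## III. Discussion

We have shown that the saturated QFIM rank governs global properties of a periodic QNN once a moment gap is taken into account. For a bounded number of generators and a constant gap, the number of parameters needed for exact reachability and for uniformity is determined up to logarithms.

This also refines the recommendation of [1] to use polynomially large DLAs. For these, an inverse-polynomial second-moment gap gives our conclusions at polynomial depth, provided $\log(1+bD)$ is polynomial, as it is for every simple DLA. The role of the second moment is natural from the viewpoint of quantum control, where quadratic symmetries decide controllability [17] and weakly broken ones impose speed limits [18].

Our results have limits. They do not exclude local minima at exceptional parameter values, nor local minima that the loss already has on the orbit. The paths in Theorem 2 come from a specific update rule, so the theorem is not a convergence statement about plain gradient descent. Finally, we do not know whether the logarithms, or the full product $R/\gamma$, are necessary.

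## IV. Methods

Here we describe the ideas behind the proofs. Complete arguments are given in the Supplementary Information.

### Intuition behind the sweep

To move the output in a direction $Z$, one must solve $Jv=Z$, where $J$ is the Jacobian. Natural gradient descent [19] selects the solution of least norm. We use the redundancy of an overparametrized QNN to select a solution that almost preserves the distribution of the parameters. Randomly initialized parameters then stay random as they move, and so they avoid the rare points where $J$ degenerates.

We find this solution by sweeping through the circuit and letting each block of gates remove part of what remains of $Z$, as in the randomized Kaczmarz method [20]. The velocity of each angle depends only on earlier angles, so the resulting vector field has zero divergence. Every $\tau$ layers remove a fraction of order $1/R$ of the squared residual. This is the origin of the depth $R\tau$.

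Absorbing a perturbation into uniformly random gates is the idea of Oliveira's coupling [9], which was applied to quantum circuits in [12]. Adapted controls with a small residual appear in the work of Hairer and Mattingly [21]. Pillai and Smith [10] use a well-conditioned Jacobian to pass to total variation. The steps added here are the contraction at rate $1/R$ for arbitrary generators and orbits, and an exact lift that almost preserves measure along long paths.

### Sketch of the Proof of Theorem 1

After the sweep the residual is exponentially small, and correcting it exactly introduces only a small divergence. A motion of the input can therefore be cancelled by a motion of the angles that barely changes their law. It follows that the output law is almost independent of the input, and hence almost uniform. We apply this forward from the input and backward from the target, and the two halves of the circuit meet.

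### Sketch of the Proof of Theorem 2

The first half of the circuit makes the output nearly independent of the angles in the second half. The prescribed path is then nearly independent of those angles as well. We lift it by applying the same cancellation to the inverse of the second half.

---

# Supplementary Information

## I. Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$ may change from line to line.

**The metric.** The tensor $\int\sum_k(\mathrm{Ad}_gX_k)^{\otimes2}dg$ is invariant and positive semidefinite. Its range is an ideal containing the generators, so it is nondegenerate. Its inverse, multiplied by $K/R$, is the inner product of Eq. (2).

We have $P_{gx}=\mathrm{Ad}_gP_x\mathrm{Ad}_g^{-1}$. Hence

$$a_k=\int_G|P_x\mathrm{Ad}_gX_k|^2dg=\int_{\mathcal O}|P_zX_k|^2d\nu(z)$$

does not depend on $x$. Summing Eq. (2) over orthonormal bases of $\mathfrak m_x$ and of $\mathfrak g$ gives

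$$\sum_ka_k=K,\qquad\sum_k|X_k|^2=\frac{Kd_{\mathfrak g}}R. \tag{S1}$$

If $\mathfrak g$ is simple, the inner product is a multiple of minus the Killing form, and $bD$ does not depend on the multiple. For minus the Killing form, $b\leq1$ and $G$ has Ricci curvature $1/4$. The Bonnet–Myers theorem then gives $bD\leq2\pi\sqrt{d_{\mathfrak g}}$.

**The gaps.** If $|T_pw|=|w|$, then $\mathrm{Ad}_{U_1}^{\otimes p}w$ is almost surely constant. By continuity it equals $w$ for all angles, so $w$ is invariant. Thus $\gamma_p>0$. Multiplication by the invariant quadratic form embeds $\mathrm{Sym}^2(\mathfrak g)$ in $\mathrm{Sym}^4(\mathfrak g)$ as a representation, so $\gamma_4\leq\gamma_2$.

**The inverse circuit.** The circuit $U(\theta)^{-1}$ has the form of Eq. (1) with generators $-X_K,\dots,-X_1$. Its metric and its value of $\beta$ are unchanged, and its moment operators are the adjoints of the $T_p$. Every estimate below therefore applies to it as well.

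**The Jacobian.** Number the gates $j=1,\dots,M$ in order of application, and let $X_{k(j)}$ generate gate $j$. The element $Y_j=U^{-1}\partial_jU$ is a conjugate of $X_{k(j)}$. It depends only on $\theta_1,\dots,\theta_{j-1}$, and $\partial_iY_j=[Y_j,Y_i]$ for $i<j$. Put $y_j=P_xY_j$. Up to the isometry $U(\theta)$, the differential of $\theta\mapsto U(\theta)x$ is

$$J:\mathbb R^M\to\mathfrak m_x,\qquad Jv=\sum_jv_jy_j.$$

**The sweep.** Divide the circuit into $2N$ consecutive rounds of $t$ layers, where $N=\lfloor L/(2t)\rfloor$ and $t$ is chosen in Lemma 3. Any leftover layers come last and are held fixed. Let $c_k=1+a_k$, and define

$$\omega_j=\frac1{2Kt}\cdot\frac{c_{k(j)}}{c_{k(j)}+|y_j|^2},\qquad Q_r=P_x-\sum_{j\in\text{round }r}\omega_j\,y_jy_j^{\top},\qquad Q=Q_{2N}\cdots Q_1.$$

For $Z\in\mathfrak m_x$, put $Z_0=Z$ and $Z_r=Q_rZ_{r-1}$. Define $W:\mathfrak m_x\to\mathbb R^M$ by $(WZ)_j=\omega_j\langle y_j,Z_{r-1}\rangle$ for $j$ in round $r$, and by zero on the leftover layers.

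**Lemma 1.** *We have $0\leq Q_r\leq P_x$, $JWZ=Z-QZ$, and $\|W\|^2\leq1/2$. The $j$-th row of $W$ depends only on $x$ and $\theta_1,\dots,\theta_{j-1}$.*

*Proof.* Since $\sum_kc_k=2K$, the sum of $\omega_j|y_j|^2$ over a round is at most one. This gives the first claim. Round $r$ contributes $Z_{r-1}-Z_r$ to $JWZ$, which gives the second. Using $\omega_j\leq1/2$ and $Q_r^2\leq Q_r$, we find

$$|WZ|^2\leq\frac12\sum_r\langle Z_{r-1},(P_x-Q_r)Z_{r-1}\rangle\leq\frac12\sum_r\big(|Z_{r-1}|^2-|Z_r|^2\big)\leq\frac{|Z|^2}2.$$

The last claim follows from the corresponding property of the $Y_j$. ∎

## II. Contraction of the sweep

We first need a fourth-moment bound whose constant does not depend on the group.

**Lemma 2.** *For $X,Z\in\mathfrak g$, the function $f(g)=\langle\mathrm{Ad}_gX,Z\rangle$ satisfies $\|f\|_{L^4(G)}\leq9\|f\|_{L^2(G)}$.*

*Proof.* The function descends to $\mathrm{Ad}(G)$, which is semisimple or trivial. Give this group the metric defined by minus the Killing form. Its Ricci curvature is $1/4$, and the Casimir operator equals one on $[\mathfrak g,\mathfrak g]$ and zero on the center. Hence $f=f_0+f_1$, with $f_0$ constant and $\Delta f_1=-f_1$.

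The Bakry–Émery theorem [22] states that Ricci curvature at least $\rho>0$ implies $\|e^{s\Delta}h\|_4\leq\|h\|_2$ when $e^{2\rho s}\geq3$. Take $s=2\log3$ and $h=f_0+9f_1$. Then $e^{s\Delta}h=f$ and $\|h\|_2\leq9\|f\|_2$. ∎

**Lemma 3.** *For each choice of $\tau$ in Definition 4, there is a round length $t\leq6\tau$ such that, for every $x\in\mathcal O$ and any $m$ consecutive rounds,*

$$\mathbb E\|Q_{r+m}\cdots Q_{r+1}\|_F^2\leq R\exp\Big(-\frac{c\,mt}{R\tau}\Big). \tag{S2}$$

*Proof.* Condition on the circuit $V$ that precedes round $r$. Then $\mathrm{Ad}_VQ_r\mathrm{Ad}_V^{-1}$ is distributed as $Q_1$ at the point $Vx$. In cases (a) and (b) it therefore suffices to prove, for every $x$ and every unit $Z\in\mathfrak m_x$, that

$$\mathbb E\sum_{j\in\text{round }1}\omega_j\langle y_j,Z\rangle^2\geq\frac{ct}{R\tau}. \tag{S3}$$

Indeed, this gives $\mathbb E|Q_1Z|^2\leq\mathbb E\langle Z,Q_1Z\rangle\leq1-ct/(R\tau)$. Iterating and summing over an orthonormal basis of $\mathfrak m_x$ yields Eq. (S2).

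In both cases we take $t=2t_0$ and consider a gate $j$ in the second half of the round, with generator $X_k$. We can write $Y_j=\mathrm{Ad}_V^{-1}Y'$, where $V$ consists of the first $t_0$ layers and $Y'$ is a conjugate of $X_k$ independent of $V$. By Definition 3, every $B\in\mathfrak g^{\otimes p}$ satisfies

$$\Big|\mathbb E\langle Y_j^{\otimes p},B\rangle-\int\langle(\mathrm{Ad}_gX_k)^{\otimes p},B\rangle\,dg\Big|\leq e^{-\gamma_pt_0}|X_k|^p|B|. \tag{S4}$$

*Case (a).* Set $t_0=\lceil\log(2Kd_{\mathfrak g}^2)/\gamma_4\rceil\leq3\tau$. With sums running over one layer in the second half of the round, define

$$S_2=\sum_j\mathbb E\langle y_j,Z\rangle^2,\qquad S_4=\sum_j\frac{\mathbb E\big[\langle y_j,Z\rangle^2|y_j|^2\big]}{c_{k(j)}}.$$

Equations (2), (S1) and (S4), with $B=Z\otimes Z$, give $S_2\geq K/(2R)$.

To bound $S_4$, expand $|P_x\mathrm{Ad}_gX_k|^2$ in an orthonormal basis of $\mathfrak m_x$. The Cauchy–Schwarz inequality and Lemma 2 give

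$$\int\langle\mathrm{Ad}_gX_k,Z\rangle^2|P_x\mathrm{Ad}_gX_k|^2dg\leq9^4a_k\int\langle\mathrm{Ad}_gX_k,Z\rangle^2dg.$$

Now apply Eq. (S4) with $B=Z\otimes Z\otimes P_x$, whose norm is $\sqrt R$. Since $c_k\geq\max\{1,a_k\}$,

$$S_4\leq9^4\frac KR+\frac{\sqrt R}{2Kd_{\mathfrak g}^2}\Big(\frac{Kd_{\mathfrak g}}R\Big)^2\leq(9^4+1)\frac KR.$$

A second use of the Cauchy–Schwarz inequality gives

$$\sum_j\mathbb E\frac{\langle y_j,Z\rangle^2}{1+|y_j|^2/c_{k(j)}}\geq\frac{S_2^2}{S_2+S_4}\geq\frac{cK}R.$$

Sum over the last $t_0$ layers of the round and divide by $2Kt$. The left side of Eq. (S3) is then at least $c/R$, which suffices because $t\leq6\tau$.

*Case (b).* Set $t_0=\lceil\log(2d_{\mathfrak g})/\gamma_2\rceil\leq2\tau/\beta$. As before, $S_2\geq K/(2R)$. Since $|y_j|^2\leq\beta a_{k(j)}$, we have $\omega_j\geq1/(4\beta Kt)$. The left side of Eq. (S3) is therefore at least $1/(16\beta R)\geq t/(64R\tau)$.

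*Case (c).* Set $t=1$. Here $P_x=I$ and $|y_j|^2=a_{k(j)}$, so $\omega_j\geq1/(4K)$. Write $A=\mathrm{Ad}_{U_1}$. On symmetric matrices with the Frobenius inner product, define

$$\mathcal K(S)=\mathbb E[AQ_1SQ_1A^\top].$$

The product $\mathrm{Ad}_{U_m\cdots U_1}Q_m\cdots Q_1$ is a product of $m$ independent copies of $AQ_1$. The left side of Eq. (S2) thus equals $\operatorname{Tr}\mathcal K^m(I)\leq d_{\mathfrak g}\|\mathcal K\|^m$. We claim that

$$\|\mathcal K\|\leq1-\frac{\gamma_2}{64\,d_{\mathfrak g}}. \tag{S5}$$

Choose unit matrices $S,S'$ with $\langle S',\mathcal KS\rangle=\|\mathcal K\|=1-\eta$, and put $\tilde S=A^\top S'A$. The map $\mathcal Q:S\mapsto Q_1SQ_1$ is a positive semidefinite contraction for the Frobenius inner product. Writing $|S|_{\mathcal B}^2=\langle S,\mathcal BS\rangle$, we have

$$2\eta=\mathbb E\big[\,|S-\tilde S|_{\mathcal Q}^2+|S|_{1-\mathcal Q}^2+|\tilde S|_{1-\mathcal Q}^2\big]. \tag{S6}$$

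Since $|S-\tilde S|^2_{1-\mathcal Q}\leq2|S|^2_{1-\mathcal Q}+2|\tilde S|^2_{1-\mathcal Q}$, it follows that

$$2-2\langle S',T_2S\rangle=\mathbb E\|S-\tilde S\|_F^2\leq4\eta.$$

Decompose $S=S_0+S_1$, with $S_0$ invariant and $S_1$ orthogonal to the invariants. Then

$$\gamma_2\|S_1\|_F^2\leq1-\|T_2S\|_F^2\leq2-2\|T_2S\|_F\leq4\eta.$$

Next consider the seminorm $\mathcal N(S)^2=\mathbb E\operatorname{Tr}[S(I-Q_1)S]$, which is bounded by the Frobenius norm. Because $\operatorname{Tr}[SQ_1SQ_1]\leq\operatorname{Tr}[SQ_1S]$, Eq. (S6) gives $\mathcal N(S)^2\leq2\eta$. Invariance of $S_0$ and Eq. (2) give

$$\mathcal N(S_0)^2\geq\frac1{4K}\sum_k|S_0X_k|^2=\frac{\|S_0\|_F^2}{4d_{\mathfrak g}}.$$

By the triangle inequality, $\|S_0\|_F\leq2\sqrt{d_{\mathfrak g}}\,\big(\sqrt{2\eta}+2\sqrt{\eta/\gamma_2}\big)$. Hence $1=\|S_0\|_F^2+\|S_1\|_F^2\leq64\,d_{\mathfrak g}\eta/\gamma_2$, which proves Eq. (S5). ∎

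## III. Cancelling a motion of the input

**Proposition 1.** *Suppose that Eq. (3) holds, and put $\varepsilon_0=\varepsilon/10$. Let $x(s)$, $0\leq s\leq\ell$, be a fixed 1-Lipschitz path in $\mathcal O$.*

*(i) With probability at least $1-\varepsilon_0$, there is a $\sqrt2$-Lipschitz path $\theta(s)$, starting at the random initial point, along which $U(\theta(s))x(s)$ is constant and $J$ has a right inverse of norm at most $\sqrt2$.*

*(ii) For every Borel set $A$, we have $\mathbb P[Ux(0)\in A]\leq\mathbb P[Ux(\ell)\in A]+\varepsilon_0$.*

*Proof.* **Step 1: the residual and its derivatives are small.** Write $Q=Q^+Q^-$, where $Q^-$ is the product over the first $N$ rounds and $Q^+$ is the product over the last $N$. Put $q=\|Q^+\|_F+\|Q^-\|_F$. Equation (3) ensures $L\geq4t$, so $Nt\geq L/4$. By Lemma 3,

$$\delta:=\sup_x(\mathbb E\,q^2)^{1/2}\leq2\sqrt R\,e^{-cL/(R\tau)}. \tag{S7}$$

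Let $\partial$ denote either a partial derivative in one angle or the derivative along $x(s)$. Set $\xi=\sqrt{Kd_{\mathfrak g}}$, so that $|Y_j|\leq\xi$. The derivative of $P_x$ in the direction $Z\in\mathfrak m_x$ is $[\mathrm{ad}_Z,P_x]$. Therefore $\|\partial P_x\|\leq2b$ and $|\partial y_j|\leq2b\xi^2$.

The derivative of the map $y\mapsto c_kyy^\top/(c_k+|y|^2)$ has norm at most $4|y|$. Summing over the $Kt$ gates of a round gives $\|\partial Q_r\|\leq6b\xi^3$. All the $Q_r$ are contractions, so $\|\partial Q^\pm\|\leq B_0:=6b\xi^3L$. Each term of $\partial Q=(\partial Q^+)Q^-+Q^+(\partial Q^-)$ contains an undifferentiated half, and so

$$\|Q\|_F\leq q,\qquad\|\partial Q\|_F\leq B_0q. \tag{S8}$$

**Step 2: the exact lift.** Let $Z(s)\in\mathfrak m_{x(s)}$ be the velocity of the path, defined for almost every $s$. Wherever $\|Q\|_F\leq1/2$, set

$$v(\theta,s)=W(I-Q)^{-1}Z(s).$$

By Lemma 1, $W(I-Q)^{-1}$ is a right inverse of $J$ there, with norm at most $\sqrt2$. Extend $v$ to all $\theta$ using a smooth cutoff that equals one for $\|Q\|_F\leq1/2$ and vanishes for $\|Q\|_F\geq3/4$. The resulting field is measurable in $s$, and it is bounded with bounded derivatives in $\theta$. Hence $\dot\theta=-v$ defines diffeomorphisms $\Theta_s$ of the parameter space, which is a torus or $\mathbb R^M$.

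As long as $\|Q\|_F\leq1/2$ along a trajectory, the output $U(\Theta_s\theta)x(s)$ is constant. Indeed, its velocity is the image under $U$ of $Z-Jv=0$.

**Step 3: the flow almost preserves the initial law.** Let $\varrho$ be the density of the initial angles. Choose a smooth $\varphi:\mathbb R\to[0,1]$ with $|\varphi'|\leq8$ that equals one on $[0,1/16]$ and vanishes on $[1/4,\infty)$. Put $\chi(\theta,s)=\varphi(\|Q\|_F^2)$. Markov's inequality and Eq. (S8) give

$$\mathbb E(1-\chi)\leq4\delta,\qquad|\partial\chi|\leq8B_0q.$$

Consider the error in the continuity equation,

$$\mathcal E=\partial_s(\chi\varrho)-\operatorname{div}(\chi\varrho v)=\varrho\,\big[\partial_s\chi-v\cdot\nabla\chi-\chi\operatorname{div}v-\chi\,v\cdot\nabla\log\varrho\big].$$

The $j$-th row $w_j$ of $W$ does not depend on $\theta_j$. On the support of $\chi$ we therefore have

$$|\operatorname{div}v|=\Big|\sum_j\big\langle w_j,(I-Q)^{-1}(\partial_jQ)(I-Q)^{-1}Z\big\rangle\Big|\leq4MB_0q.$$

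The first three terms in the bracket are thus bounded in total by $(8+12\sqrt M+4M)B_0q\leq24MB_0q$.

The fourth term vanishes for uniform angles. For Gaussian angles, $\nabla\log\varrho=-\theta/\sigma^2$. By Lemma 1, the terms $(WZ)_j\theta_j$ are martingale differences, so $\mathbb E(WZ\cdot\theta)^2=\sigma^2\,\mathbb E|WZ|^2\leq\sigma^2$. Also, $|v-WZ|\leq2q$ on the support of $\chi$. By the Cauchy–Schwarz inequality,

$$\int|\mathcal E|\,d\theta\leq e_1:=24MB_0\delta+\frac{1+2\sqrt M\delta}\sigma.$$

Write $L=uR\tau$. By Eq. (S7) and $R\leq d_{\mathfrak g}$, both $4\delta+24\ell MB_0\delta$ and $2\sqrt M\delta$ are at most

$$C(Kd_{\mathfrak g}\tau)^4(1+b\ell)\,u^2e^{-cu}.$$

This is at most $\varepsilon/20$ when the constant in Eq. (3) is large enough. Since also $2\ell/\sigma\leq\varepsilon/20$, we obtain

$$4\delta+\ell e_1\leq\varepsilon_0. \tag{S9}$$

**Step 4: conclusion.** Define

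$$m(s,\theta)=\chi(\Theta_s\theta,s)\,\varrho(\Theta_s\theta)\det D\Theta_s(\theta),\qquad\mathcal V(\theta)=\int_0^\ell|\partial_sm|\,ds.$$

Liouville's formula gives $\partial_sm=\mathcal E(\Theta_s\theta,s)\det D\Theta_s(\theta)$. Changing variables yields $\int\mathcal V\,d\theta\leq\ell e_1$.

Let $\Omega$ be the set of initial points for which $\chi$ stays positive along the whole trajectory. These trajectories have the properties in (i). Outside $\Omega$, the function $m(\cdot,\theta)$ vanishes at some time, so $m(0,\theta)\leq\mathcal V(\theta)$. Therefore

$$\mathbb P[\Omega^c]\leq4\delta+\int_{\Omega^c}m(0,\theta)\,d\theta\leq4\delta+\ell e_1\leq\varepsilon_0,$$

which proves (i).

On $\Omega$, we have $m(0,\theta)\leq m(\ell,\theta)+\mathcal V(\theta)$ and $U(\theta)x(0)=U(\Theta_\ell\theta)x(\ell)$. Combining this with the bound outside $\Omega$ gives

$$\mathbb P[Ux(0)\in A]\leq4\delta+\int\mathcal V\,d\theta+\int m(\ell,\theta)\,\mathbf 1_A\big(U(\Theta_\ell\theta)x(\ell)\big)\,d\theta.$$

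After a change of variables, the last integral is at most $\mathbb P[Ux(\ell)\in A]$. Equation (S9) now proves (ii). ∎

## IV. Proof of Theorem 1

Any two points $x,x'\in\mathcal O$ are joined by a path of length at most $D\leq\ell$. Apply Proposition 1(ii) to this path and average over $x'\sim\nu$. Since $\nu$ is invariant, we get $\mathbb P[Ux\in A]\leq\nu(A)+\varepsilon_0$ for every Borel set $A$. That is,

$$\|\mathrm{Law}(Ux)-\nu\|_{\rm TV}\leq\varepsilon_0\qquad\text{for all }x\in\mathcal O. \tag{S10}$$

Now split the circuit as $U=U''U'$, with independent angles $\theta'',\theta'$ and at least $\lfloor L/2\rfloor$ layers in each part. After enlarging $C$, Proposition 1 and Eq. (S10) apply to both $U'$ and $(U'')^{-1}$.

Fix $z\in\mathcal O$. The sets $\{U'(\theta')x\}$ and $\{U''(\theta'')^{-1}z\}$ are $\sigma$-compact, hence Borel. By Eq. (S10), each has $\nu$-measure at least $1-\varepsilon_0>1/2$. They therefore intersect, which gives $z=U''U'x$.

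Next, Eq. (S10) provides a Borel function $h:\mathcal O\to[0,1]$ with $\mathrm{Law}(U'x)\geq h\nu$ and $\int h\,d\nu\geq1-\varepsilon_0$. Using the invariance of $\nu$, and then Eq. (S10) for $(U'')^{-1}$, we find

$$\mathbb P[Ux\in A]\geq\mathbb E\int h(y)\mathbf 1_A(U''y)\,d\nu(y)=\int_A\mathbb E\,h\big((U'')^{-1}z\big)\,d\nu(z)\geq(1-2\varepsilon_0)\nu(A).$$

This proves the theorem. ∎

**The lower bound for two generators.** Let $K=2$ and $\mathcal O=G$, with uniform angles. Then $T_p$ is a product of two orthogonal projections, so the norm of $T_p^L$ on the complement of the invariants is $(1-\gamma_p)^{2L-1}$. For $\gamma_p\leq1/2$, this is at least $4^{-2\gamma_pL}$. The conclusion of Theorem 1 bounds the same norm by $\varepsilon\leq1/2$. Hence $L\geq1/(4\gamma_p)$.

## V. Proof of Theorem 2

Keep the splitting $U=U''U'$, and let $z=U''U'x$ be the initial output. If $U'x$ had law $\nu$ exactly, then $z$ would have law $\nu$ and be independent of $\theta''$. By Eq. (S10), the true law of $(\theta'',z)$ is within $\varepsilon_0$ of this product law in total variation.

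For each fixed $z$, apply Proposition 1(i) to the circuit $(U'')^{-1}$ and the input path $\Gamma_z$. Outside a set of $\theta''$ of probability at most $\varepsilon_0$, it gives a $\sqrt2$-Lipschitz path with

$$U''(\theta''(s))^{-1}\,\Gamma_z(s)=U''(\theta'')^{-1}z.$$

The exceptional set is jointly measurable in $(\theta'',z)$, because the flow is a limit of Picard iterates that depend measurably on $z$. Its probability under the true law is therefore at most $2\varepsilon_0\leq\varepsilon$.

Under the true law, the right side above equals $U'x$. Holding $\theta'$ fixed, we obtain $U''(\theta''(s))U'x=\Gamma_z(s)$, as required.

Finally, $U''\partial_j(U'')^{-1}=-(\partial_jU'')(U'')^{-1}$. The differential of the output with respect to $\theta''$ is thus minus the Jacobian $J$ of the inverse circuit at $\Gamma_z(s)$. It has a right inverse of norm at most $\sqrt2$, which gives the bound on the singular values. ∎

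## VI. Proof of Theorem 3

Take $\mathcal O=G$. Replace the layer by the doubled layer $(U_1')^{-1}U_1$, where $U_1'$ is an independent copy of $U_1$. This is an ansatz with $2K$ generators whose second-moment gap is at least $\gamma_2$. Its average in the representation $\pi$ is $T^\dagger T$, where $T=\mathbb E\,\pi(U_1)$.

Let $U$ be the circuit of $L$ doubled layers, with $L$ even, and use the sweep of case (c). For a smooth function $f$ on $G$, put $F(g)=\mathbb Ef(Ug)$. Differentiate $F(e^{sZ}g)$ at $s=0$, and split $Z=JWZ+QZ$.

The first part contributes $\mathbb E[WZ\cdot\nabla_\theta f(Ug)]$. This vanishes, because $WZ$ is a divergence-free field on the parameter torus. For the second part, Eq. (S5) gives

$$\operatorname{Lip}(F)\leq\sqrt{d_{\mathfrak g}}\,\Big(1-\frac{\gamma_2}{64d_{\mathfrak g}}\Big)^{L/2}\operatorname{Lip}(f).$$

Choose $f(g)=\langle w,\pi(g)w\rangle$, where $w$ is a top unit eigenvector of $T^\dagger T$. This function is nonconstant, and $F=\|T\|^{2L}f$. Letting $L\to\infty$ gives $\|T\|^4\leq1-\gamma_2/(64d_{\mathfrak g})$, which implies the theorem. ∎

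## VII. Proofs of the Corollaries

Below, $\Pi_H$ denotes the average over the gate generated by $H$ in the representation under discussion. It is the orthogonal projection onto the vectors fixed by that gate. The DLAs in this section are simple, so $bD\leq2\pi\sqrt{d_{\mathfrak g}}$.

**Proof of Corollary 1.** Let $V$ be the representation of spin $j=n/2$, with dimension $d=n+1$ and $J_z$ eigenbasis $|m\rangle$. All three generators have rational spectra, so the gates are periodic. The complexification of $\mathrm{Sym}^2(\mathfrak{su}(d))$ lies in

$$\mathrm{Sym}^2(\mathrm{End}\,V)=\mathrm{End}(\mathrm{Sym}^2V)\oplus\mathrm{End}(\Lambda^2V).$$

Let $E$ be either $\mathrm{Sym}^2V$ or $\Lambda^2V$. One layer acts on $\mathrm{End}\,E$ as $\mathcal D\,\Pi_{J_y}$, where $\mathcal D=\Pi_{J_z^2}\Pi_{J_z}$. We bound its norm on traceless operators.

The numbers $m+m'$ and $m^2+m'^2$ determine the unordered pair $\{m,m'\}$. Hence $\mathcal D$ keeps exactly the diagonal in the basis of normalized symmetrized or antisymmetrized pairs $e_{mm'}$.

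First let $S_0\in\mathrm{End}\,E$ be traceless and $SU(2)$-invariant, and extend it by zero to $V\otimes V$. We have $\mathrm{End}\,V=\bigoplus_{l=0}^{n}V_l$, where $V_l$ has spin $l$, and the diagonal operators are the vectors of weight zero. Thus $S_0$ is a combination of the unit invariant vectors of $V_l\otimes V_l$ with $l\geq1$. The weight-$(0,0)$ component of such a vector has squared norm $1/(2l+1)$. Therefore

$$\sum_{m,m'}|\langle mm'|S_0|mm'\rangle|^2\leq\tfrac13\|S_0\|_F^2.$$

For $m\neq m'$, both orderings give the entry $\frac12\langle e_{mm'}|S_0|e_{mm'}\rangle$. For $m=m'$, which contributes only in the symmetric case, the entry is $\langle e_{mm}|S_0|e_{mm}\rangle$. The left side is thus at least $\frac12\|\mathcal DS_0\|_F^2$, and so $\|\mathcal DS_0\|_F^2\leq\frac23\|S_0\|_F^2$.

Now let $S$ be any traceless operator in the range of $\Pi_{J_y}$. Write $S=S_0+S_1$, where $S_0$ is its $SU(2)$-average. In spin $l\geq1$, the zero-weight unit vectors for two orthogonal axes have overlap $|P_l(0)|\leq1/2$, where $P_l$ is the Legendre polynomial. Hence $\|\mathcal DS_1\|_F\leq\|\Pi_{J_z}S_1\|_F\leq\frac12\|S_1\|_F$. We conclude that

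$$\|\mathcal DS\|_F\leq\sqrt{\tfrac23}\,\|S_0\|_F+\tfrac12\|S_1\|_F\leq\sqrt{\tfrac{11}{12}}\,\|S\|_F.$$

In particular, $\mathrm{Sym}^2V$ and $\Lambda^2V$ are irreducible under $\mathfrak g$, and they have different dimensions. A subalgebra of $\mathfrak{su}(d)$ whose tensor square has a two-dimensional commutant equals $\mathfrak{su}(d)$ [17]. Thus $\mathfrak g=\mathfrak{su}(d)$ and $\gamma_2\geq1-\sqrt{11/12}>1/24$. Choice (c) of $\tau$ gives the claim for unitaries.

For one input state, $R=2n$, and $|P_zX_k|^2$ is proportional to the variance of $H_k$ in the state $z$. The mean of this variance is $\operatorname{Tr}H_k^2/(d+1)$. For $J_y$ and $J_z$, the variance is at most $j^2$, while $\operatorname{Tr}H_k^2/d=j(j+1)/3$. For the twisting generator, it is at most $j^4/4$, while

$$\frac{\operatorname{Tr}H_k^2}{d}=\frac{j(j+1)(2j-1)(2j+3)}{45}\geq\frac{4j^4}{45}.$$

Since $d\geq3$, it follows that $\beta\leq4$. Choice (b) gives $\tau=O(\log n)$ and $L=O(n\log^2n)$. ∎

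**Proof of Corollary 2.** The five generators supported on qubits $i,i+1$ generate $\mathfrak{su}(4)$, so $\mathfrak g=\mathfrak{su}(2^n)$. We work in the representation $U^{\otimes4}\otimes\bar U^{\otimes4}$, which contains $\mathrm{Sym}^4(\mathfrak g)$.

Let $\Pi_{i,i+1}$ be the Haar average on those two qubits. By [12], the operator $\sum_i(I-\Pi_{i,i+1})$ has the $G$-invariant vectors as its kernel, and its gap is bounded below independently of $n$. On two qubits, the sum of the five operators $I-\Pi_{H_k}$ has the same kernel as $I-\Pi_{i,i+1}$, so it dominates a constant multiple of that projection. Each generator belongs to at most two such sums. Therefore $\sum_k(I-\Pi_{H_k})$ has gap $\Delta_0\geq c$.

The detectability lemma [23] states that if each projection fails to commute with at most $g$ others, then their product, in any order, has squared norm at most $(1+\Delta_0/g^2)^{-1}$ on the complement of the common fixed space. Here $g\leq4$, so $\gamma_4\geq c$.

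Choice (a) now gives $\tau=O(n)$. The logarithm in Eq. (3) is $O(n)$, and $K=3n-1$, so $M=O(n^3R)$. Finally, the orbit lies in a product of $|\mathcal S|$ projective spaces and has dimension at most $d_{\mathfrak g}$, which bounds $R$. ∎

**Proof of Corollary 3.** Here the natural metric is a multiple of the Fubini–Study metric. Write a state as $\cos\alpha\,|\phi_0\rangle+\sin\alpha\,|\phi_1\rangle$, where $0\leq\alpha\leq\pi/2$, the vector $|\phi_0\rangle$ is in the ground space, and $|\phi_1\rangle$ is orthogonal to that space. If $\alpha=\pi/2$, use a fixed ground state as $|\phi_0\rangle$.

Decreasing $\alpha$ to zero traces a path of length at most $D$. Along it, the energy above the ground level is proportional to $\sin^2\alpha$, so it never increases. These paths form a path rule, and Theorem 2 with $\ell=D$ gives the claim. ∎
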